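\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newcommand{\sig}{\mathcal{L}}
\newcommand{\lif}{\leftarrow}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\comp}[1]{\widetilde{#1}}
\newcommand{\chain}[2]{\langle #1,#2\rangle}
\newcommand{\logic}[1]{\mathrm{#1}}
\newcommand{\pI}{\vdash_{\logic{I}}}
\newcommand{\pY}{\vdash_{\logic{Y}}}
\newcommand{\Gthree}{\logic{G}_3}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Answer Sets and Intuitionistic Provability:\\ A Proof by One Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Osorio, Navarro and Arrazola characterized the answer sets of a finite logic
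program with nested expressions as follows. Add to the program the negation of
each atom outside a set $M$ and the double negation of each atom in $M$. Then
$M$ is an answer set exactly when the resulting theory is consistent and proves
$M$ in intuitionistic logic.

We prove this theorem by one induction on formulas: in any Kripke model of the
added assumptions, a world forces a nested formula if and only if its atoms
satisfy the reduct of that formula. The only result we quote is the soundness
and completeness of Kripke semantics. A separate short argument shows that
completeness can be avoided too. It also proves the known extension to finite
programs with embedded implications, where equilibrium models take the place of
answer sets.
\end{abstract}

\section{Introduction}

In Answer Set Programming (ASP) the meaning of a program is defined through a
reduct. One guesses a set of atoms, uses it to evaluate the negations in the
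program, and checks that the guess is a minimal model of what
remains~\cite{GL88,LTT99}. Although this procedure mentions no proof system, it
has an exact description in intuitionistic logic. Pearce~\cite{Pea99} found the
description for disjunctive programs. Osorio, Navarro and Arrazola~\cite{ONA04}
extended it to finite \emph{augmented} programs, whose heads and bodies are
arbitrary combinations of conjunction, disjunction and negation:
\begin{quote}\it
A set of atoms $M$ is an answer set if and only if it is consistent to assume
$\lnot a$ for each atom outside $M$ and $\lnot\lnot a$ for each atom in $M$,
and under these assumptions the program intuitionistically proves every atom
in $M$.
\end{quote}

The original proof turns the program into a disjunctive one by three successive
transformations, applies Pearce's theorem, and uses four lemmas to bring the
conclusion back. Later proofs compare intuitionistic logic with the logic of
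here-and-there, either syntactically~\cite{ONA05} or by bisimulations and an
induction on the depth of a Kripke model~\cite{CDF26}. They reach the reduct
through a further theorem, which identifies answer sets with equilibrium
models~\cite{LPV01}.

Our aim is to prove the same theorem with less. The assumptions say of a Kripke
model that $M$ is the largest set of atoms that can be reached from any world.
A negation is therefore evaluated at every world by looking at $M$, and this is
the rule that defines the reduct. So each world of a model of the program and
the assumptions carries a model of the reduct contained in $M$. The theorem can
be read off from this, with no change to the program or to the Kripke model.
The observation builds on lemmas of Lifschitz, Pearce and Valverde~\cite{LPV01}
and of de Jongh and Hendriks~\cite{JH03}, which we discuss at the end.

Section~\ref{back} fixes the definitions. Section~\ref{char} states the theorem
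and the one lemma behind it. Section~\ref{cons} contains consequences and the
extension to embedded implications, and Section~\ref{concl} compares our
argument with earlier ones. Proofs are collected in the appendix. The whole
proof of the main theorem is Appendix~\ref{mainproof}, which depends only on
Section~\ref{back}.

\section{Background}\label{back}

\subsection{Logic Programs}

We fix a finite set of atoms $\sig$, the \emph{signature}. All formulas are
over $\sig$, and all sets of atoms are subsets of $\sig$. The usual choice for
$\sig$ is the set of atoms in the program under discussion, but any larger
finite set will do.

Formulas are built from atoms and $\bot$ with $\land$, $\lor$ and $\to$. We
write $\lnot F$ for $F\to\bot$, $\top$ for $\lnot\bot$, and $H\lif B$ for
$B\to H$. A \emph{logic program} is a finite set of formulas. Atoms, $\bot$ and
$\top$ are \emph{elementary}. A formula is \emph{basic} if it is built from
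elementary formulas with $\land$ and $\lor$, and \emph{nested} if $\lnot$ may
be used as well. An \emph{augmented program} is a finite set of clauses
$H\lif B$ with $H$ and $B$ nested. Facts and constraints are the cases $B=\top$
and $H=\bot$.

\subsection{Answer Sets}

We write $X\models F$ if $F$ is classically true when the true atoms are
exactly those in $X$. Basic formulas are \emph{monotone}: if $F$ is basic,
$X\models F$ and $X\subseteq Y$, then $Y\models F$.

\begin{definition}[\cite{LTT99}]
The \emph{reduct} of a nested formula relative to a set of atoms $M$ is the
basic formula given by $F^M=F$ for elementary $F$, and
\[
(F\land G)^M=F^M\land G^M,\qquad (F\lor G)^M=F^M\lor G^M,\qquad
(\lnot G)^M=\begin{cases}\bot&\text{if }M\models G^M,\\
\top&\text{otherwise.}\end{cases}
\]
For an augmented program $P$, let $P^M=\set{H^M\lif B^M \mid (H\lif B)\in P}$.
A set of atoms $X$ is \emph{closed} under $P^M$ if $X\models B^M$ implies
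$X\models H^M$ for every clause $H\lif B$ of $P$. The set $M$ is an
\emph{answer set} of $P$ if $M$ is closed under $P^M$ and no proper subset of
$M$ is.
\end{definition}

\subsection{Intuitionistic Logic}

We write $T\pI F$ if $F$ is provable from $T$ in intuitionistic logic
$\logic{I}$, and $T\pI U$ if every member of $U$ is. The theory $T$ is
\emph{consistent} if it does not prove $\bot$.

A \emph{Kripke model} is a nonempty partially ordered set of worlds, each with
a \emph{label} $V(w)\subseteq\sig$, such that $w\le v$ implies
$V(w)\subseteq V(v)$. We say that $v$ is \emph{above} $w$ if $w\le v$. Forcing
is defined as follows:
\begin{itemize}
\item $w\Vdash a$ iff $a\in V(w)$, and no world forces $\bot$;
\item $w\Vdash F\land G$ iff $w$ forces both formulas, and $w\Vdash F\lor G$
iff it forces at least one;
\item $w\Vdash F\to G$ iff every world above $w$ that forces $F$ also forces
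$G$.
\end{itemize}
Thus $w\Vdash\lnot G$ iff no world above $w$ forces $G$. A Kripke model is a
\emph{model of} $T$ if all its worlds force all the formulas in $T$. We use the
standard soundness and completeness theorem.

\begin{theorem}[{Kripke; see \cite[Chapter~2]{TvD88}}]\label{kripke}
Let $T$ be a finite theory. Then $T\pI F$ iff every Kripke model of $T$ is a
model of $F$. In particular, $T$ is consistent iff it has a Kripke model.
\end{theorem}

For $X\subseteq M$, the \emph{chain} $\chain{X}{M}$ is the Kripke model with
two worlds, the lower one labelled $X$ and the upper one labelled $M$.

\section{Characterization of Answer Sets}\label{char}

For a set of atoms $M$, let $\comp{M}=\sig\setminus M$ and
\[
\Delta_M=\lnot\comp{M}\cup\lnot\lnot M
=\set{\lnot a\mid a\in\comp{M}}\cup\set{\lnot\lnot a\mid a\in M}.
\]
Every chain $\chain{X}{M}$ is a model of $\Delta_M$: an atom outside $M$ is
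forced at neither world, and an atom in $M$ is forced at the upper one.

The result we set out to prove is the following.

\begin{theorem}[{\cite[Theorem~4.2]{ONA04}}]\label{main}
Let $P$ be an augmented program and $M$ a set of atoms. Then $M$ is an answer
set of $P$ if and only if $P\cup\Delta_M$ is intuitionistically consistent and
$P\cup\Delta_M\pI M$.
\end{theorem}

It rests on one lemma, which says that forcing computes the reduct in the
models of $\Delta_M$.

\begin{lemma}\label{reduct}
Let $K$ be a Kripke model of $\Delta_M$.
\begin{enumerate}
\item[(i)] Every label is a subset of $M$, and above every world there is a
world labelled $M$.
\item[(ii)] For every world $w$ and nested formula $F$, we have $w\Vdash F$ iff
$V(w)\models F^M$.
\item[(iii)] $K$ is a model of an augmented program $P$ iff every label is
closed under $P^M$.
\end{enumerate}
\end{lemma}

The two conditions in Theorem~\ref{main} now match the two conditions in the
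definition of an answer set. Consistency says that $M$ is closed under $P^M$.
Given that, provability of $M$ says that no proper subset of $M$ is closed. The
next example shows both ways of failing.

\begin{example}
Let $\sig=\set{a,b}$ and $P=\set{a\lif\lnot\lnot a,\ \ a\land b\lif b}$. The
reduct leaves the second clause alone. It turns the first into $a\lif\top$ if
$a\in M$, and into $a\lif\bot$ otherwise.

For $M=\set{a}$ the only closed subset of $M$ is $M$. All worlds in a model of
$P\cup\Delta_M$ are therefore labelled $\set{a}$, and $a$ is provable.

For $M=\set{b}$ the set $M$ is not closed. A model of $P\cup\Delta_M$ would
need a world labelled $M$, so this theory is inconsistent.

For $M=\set{a,b}$ both $M$ and $\set{a}$ are closed. The chain
$\chain{\set{a}}{M}$ is a model of $P\cup\Delta_M$, and shows that $b$ is not
provable.
\end{example}

\section{Applications and Consequences}\label{cons}

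Nothing in this section is needed for Theorem~\ref{main}.

\subsection{Entailment and Minimal Models}

Osorio, Navarro and Arrazola also phrase their result in terms of entailment,
and they use it to describe the answer sets that are minimal models. We include
both statements. A theory is \emph{complete} if it proves $a$ or proves
$\lnot a$ for each $a\in\sig$.

\begin{corollary}[\cite{ONA04}]\label{entail}
Let $P$ be an augmented program. A formula is true in all answer sets of $P$
iff it is intuitionistically provable in every consistent and complete
extension of $P$ by formulas of the forms $\lnot a$ and $\lnot\lnot a$, with
$a\in\sig$.
\end{corollary}

\begin{corollary}[{\cite[Theorem~5.2]{ONA04}}]\label{minimal}
Let $P$ be an augmented program. A set $M$ is both an answer set and a minimal
classical model of $P$ iff $P\cup\lnot\comp{M}$ is consistent and
$P\cup\lnot\comp{M}\pI M$.
\end{corollary}

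\subsection{Embedded Implications and Other Logics}

Lemma~\ref{reduct} concerns augmented programs. For arbitrary logic programs a
different short argument is available, and it does not use the completeness
half of Theorem~\ref{kripke}.

\begin{lemma}\label{three}
Let $P$ be a logic program and $M$ a set of atoms.
\begin{enumerate}
\item[(i)] If $P\cup\Delta_M$ is consistent, then $\chain{M}{M}$ is a model of
$P$.
\item[(ii)] If $P\cup\Delta_M\not\pI M$, then $\chain{X}{M}$ is a model of $P$
for some $X\subsetneq M$.
\end{enumerate}
\end{lemma}

The idea for (ii) is to add atoms of $M$ to the theory for as long as
$\bigwedge M$ stays unprovable. At the end, every formula is provably
equivalent to $\bot$, $\bigwedge M$ or $\top$.

The logic $\Gthree$, or here-and-there, consists of the formulas forced in all
two-world chains. A set $M$ is an \emph{equilibrium model} of $P$ if
$\chain{M}{M}$ is a model of $P$ and no $\chain{X}{M}$ with $X\subsetneq M$
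is~\cite{Pea97}. For an intermediate logic $\logic{Y}$ and a finite theory $T$,
we write $T\pY F$ if $\bigwedge T\to F$ belongs to $\logic{Y}$.
Lemma~\ref{three} yields the following known theorem.

\begin{theorem}[\cite{ONA05}; see also \cite{CDF26}]\label{general}
Let $P$ be a logic program, $M$ a set of atoms, and $\logic{Y}$ an intermediate
logic with $\logic{I}\subseteq\logic{Y}\subseteq\Gthree$. Then $M$ is an
equilibrium model of $P$ iff $P\cup\Delta_M$ is consistent in $\logic{Y}$ and
$P\cup\Delta_M\pY M$.
\end{theorem}

By Lemma~\ref{reduct}(iii), applied to chains, the equilibrium models of an
augmented program are its answer sets. The case $\logic{Y}=\logic{I}$ thus
gives a second proof of Theorem~\ref{main}, one that uses no completeness
theorem.

The finiteness of the signature cannot be dropped from Theorem~\ref{general}.

\begin{example}\label{infinite}
Allow infinitely many atoms, and take $M=\set{a_0,a_1,\dots}$ and
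$P=\set{(a_i\to a_{i+1})\to a_i\mid i\ge0}$. The chain $\chain{M}{M}$ is a
model of $P$. If $a_i\notin X$, the lower world of $\chain{X}{M}$ forces
$a_i\to a_{i+1}$ but not $a_i$. So $M$ is an equilibrium model.

Now order the worlds $0<1<2<\cdots$ and put $V(n)=\set{a_i\mid i<n}$. A world
$n\le i$ does not force $a_i\to a_{i+1}$, and a world $n>i$ forces $a_i$. This
is a model of $P\cup\lnot\lnot M$ in which world $0$ does not force $a_0$.
Hence $P\cup\lnot\lnot M\not\pI a_0$.
\end{example}

\section{Conclusions and Related Work}\label{concl}

Theorem~\ref{main} is due to Osorio, Navarro and Arrazola~\cite{ONA04}, and
goes back to Pearce~\cite{Pea99}. What we contribute is a shorter route to it.
The original proof needs Pearce's theorem, the correctness of three program
transformations, and the transfer of provability across each of them. Ours
needs none of these.

The most recent proof we know is that of Cabalar et al.~\cite[Sections~2.2
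and~3.2]{CDF26}, a semantic version of a result of~\cite{ONA05}. One
bisimulation merges the maximal worlds of a Kripke model, another contracts a
submodel to a two-world chain, and an induction on depth repeats the
contraction. Theorem~\ref{main} then follows with the help of the theorem on
equilibrium models in~\cite{LPV01}. In our proof there is no bisimulation, no
induction on depth and no passage through equilibrium models, and
Lemma~\ref{reduct} does the work of the whole sequence. Their argument also
covers embedded implications. We obtain that case from Lemma~\ref{three}, for
finite signatures. Example~\ref{infinite} shows that their Lemma~7 needs some
such restriction as well.

The ideas closest to Lemma~\ref{reduct} are in~\cite{LPV01} and~\cite{JH03}.
For two-world chains the link between forcing and the reduct is due to
Lifschitz, Pearce and Valverde. De Jongh and Hendriks show that basic formulas
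are evaluated locally in a Kripke model (their Lemma~10), and that a formula
and its reduct agree on a chain (Lemma~12). They also show that, in a finite
model with a greatest world, a nested formula is evaluated at a world as in a
suitable chain (proof of Lemma~18). Their subject is strong equivalence and
they do not state Theorem~\ref{main}, though it can be assembled from their
results once $\Delta_M$ is shown to imply the weak law of excluded middle. Our
step is to compare forcing with the reduct directly, in all models of
$\Delta_M$. The separate lemmas then become a single induction, and no
intermediate logic is involved.

Finally, the proof of Lemma~\ref{three} combines two classical devices:
Lindenbaum's choice of a maximal extension, and Kalm\'ar's reproduction of a
truth table inside a proof system.

\appendix
\section{Appendix: Proofs}

\subsection{Proofs about the characterization of answer sets}\label{mainproof}

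\begin{proof}[Proof of Lemma~\ref{reduct}]
(i) The formulas $\lnot\comp{M}$ keep every label inside $M$. If
$a\in M\setminus V(w)$, then $w\Vdash\lnot\lnot a$ gives a world above $w$
whose label contains $a$. Labels only grow and $M$ is finite, so by repeating
this we reach a world labelled $M$.

(ii) We use induction on $F$, for all worlds at once. Forcing and satisfaction
follow the same rules for elementary formulas, $\land$ and $\lor$. For a
negation,
\begin{align*}
w\Vdash\lnot G
&\iff\text{no $v\ge w$ has $V(v)\models G^M$}
  &&\text{(induction hypothesis)}\\
&\iff M\not\models G^M
  &&\text{(by (i), since $G^M$ is monotone)}\\
&\iff V(w)\models(\lnot G)^M
  &&\text{(definition of the reduct).}
\end{align*}

(iii) $K$ is a model of $H\lif B$ iff every world that forces $B$ forces $H$.
By (ii), this says that every label that satisfies $B^M$ satisfies $H^M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
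Here ``closed'' means closed under $P^M$, and we pass between provability and
Kripke models by Theorem~\ref{kripke}.

Let $M$ be an answer set. By Lemma~\ref{reduct}, $\chain{M}{M}$ is a model of
$P\cup\Delta_M$, so this theory is consistent. In any of its models each label
is a closed subset of $M$, and so equals $M$. Hence $P\cup\Delta_M\pI M$.

Conversely, let $P\cup\Delta_M$ be consistent and prove $M$. It has a model,
and by Lemma~\ref{reduct} that model has a world labelled $M$ and only closed
labels. So $M$ is closed. If $X\subseteq M$ is closed too, then by the same
lemma $\chain{X}{M}$ is a model of $P\cup\Delta_M$, and therefore of $M$. Thus
$X=M$, and $M$ is an answer set.
\end{proof}

\subsection{Proofs about entailment and minimal models}

If all worlds above $w$ have the same label, the forcing rules at $w$ reduce to
the classical ones. In that case $w\Vdash F$ iff $V(w)\models F$, for every
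formula $F$.

\begin{proof}[Proof of Corollary~\ref{entail}]
Let $P\cup D$ be an extension of the stated kind, and let $M$ be the set of
atoms it proves. Being complete, it proves $\Delta_M$. Being also consistent,
it has $D\subseteq\Delta_M$. So it is equivalent to $P\cup\Delta_M$, and $M$ is
an answer set by Theorem~\ref{main}. By the same theorem, every answer set $M$
gives such an extension $P\cup\Delta_M$. This theory has Kripke models, and all
their labels equal $M$. It therefore proves exactly the formulas true in $M$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{minimal}]
Let $M$ be an answer set and a minimal model. Take a world $w$ in a Kripke
model of $P\cup\lnot\comp{M}$, and choose $v$ with a maximal label among the
worlds above $w$. All worlds above $v$ share that label. So $V(v)$ is a
classical model of $P$ contained in $M$, and $V(v)=M$. As $w$ was arbitrary,
the Kripke model forces $\lnot\lnot M$. Thus $P\cup\lnot\comp{M}$ is equivalent
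to $P\cup\Delta_M$, and Theorem~\ref{main} applies.

Conversely, let $P\cup\lnot\comp{M}$ be consistent and prove $M$. It is then
equivalent to $P\cup\Delta_M$, so $M$ is an answer set. It has a Kripke model,
whose labels all equal $M$, so $M$ is a classical model of $P$. Any classical
model $X\subseteq M$ of $P$ is a one-world model of $P\cup\lnot\comp{M}$, and
hence $X=M$.
\end{proof}

\subsection{Proofs about embedded implications}

\begin{proof}[Proof of Lemma~\ref{three}]
Put $T=P\cup\Delta_M$, $c_0=\bot$, $c_1=\bigwedge M$ and $c_2=\top$. Double
negation commutes with conjunction, so $T\pI\lnot\lnot c_1$. Given
$X\subseteq M$, let $|F|\in\set{0,1,2}$ be the number of worlds of
$\chain{X}{M}$ that force $F$. Then $\land$ and $\lor$ act on these numbers as
minimum and maximum, while $|F\to G|$ is $2$ if $|F|\le|G|$ and is $|G|$
otherwise. Up to equivalence in $T$, the connectives act on $c_0,c_1,c_2$ by
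the same tables. The only entry that needs an assumption is
$(c_1\to c_0)\leftrightarrow c_0$, which follows from $\lnot\lnot c_1$.

Suppose that $X$ satisfies
\begin{equation}\label{sat}
T\cup X\pI a\to c_1\qquad\text{for every }a\in M\setminus X.
\end{equation}
Then $T\cup X$ proves $F\leftrightarrow c_{|F|}$ when $F$ is an atom or $\bot$.
By induction, using the tables, it does so for every formula $F$. In particular
\begin{equation}\label{value}
T\cup X\pI c_{|F|}\qquad\text{for every }F\in P.
\end{equation}

(i) Take $X=M$, for which (\ref{sat}) is vacuous. The theory $T\cup M$ is
consistent, since $T$ is consistent and proves $\lnot\lnot c_1$. So
(\ref{value}) excludes $|F|=0$ for $F\in P$. The value $1$ does not occur,
because the two worlds have the same label. Hence $|F|=2$.

(ii) Since $T\not\pI c_1$, we can choose $X\subseteq M$ maximal such that
$T\cup X\not\pI c_1$. Then $X\ne M$, and (\ref{sat}) holds by maximality. As
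$T\cup X$ proves neither $c_0$ nor $c_1$, (\ref{value}) gives $|F|=2$ for every
$F\in P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
Put $T=P\cup\Delta_M$, and recall that each $\chain{X}{M}$ is a model of
$\Delta_M$. We have two cycles of implications:
\begin{align*}
T\pI\bot&\ \Rightarrow\ T\pY\bot\ \Rightarrow\
\text{$\chain{M}{M}$ is not a model of $P$}\ \Rightarrow\ T\pI\bot,\\
T\pI M&\ \Rightarrow\ T\pY M\ \Rightarrow\
\text{no $\chain{X}{M}$ with $X\subsetneq M$ is a model of $P$}\
\Rightarrow\ T\pI M.
\end{align*}
In each line the first two steps come from
$\logic{I}\subseteq\logic{Y}\subseteq\Gthree$, and the last from
Lemma~\ref{three}. Together the two lines give the theorem.
\end{proof}

\end{document}
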